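# Sharp Thresholds for Exact Recovery in Ising Blockmodels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ising blockmodel describes $p$ binary variables whose interactions depend only on a hidden partition into $K$ blocks. Berthet, Rigollet and Srivastava found the order of the number of samples needed to recover two equal blocks. They left open the exact constant and the case of more blocks. We answer both questions. For $K=p^{o(1)}$ blocks of comparable sizes, with couplings of either sign and external fields, exact recovery has a sharp threshold at $(\log p)/\mathcal I$ samples. Here $\mathcal I$ is an averaged Chernoff divergence between the local fields of the two closest blocks. The same formula holds at high temperature, at low temperature and at every critical point. For $K=o(\log p)$, a polynomial-time algorithm attains the threshold without knowing the couplings, fields or block sizes. For two equal blocks we evaluate the threshold on the whole phase diagram.

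## 1. Introduction

Much of the theory of learning Ising models concerns graphs with a few strong edges (Santhanam and Wainwright, 2012; Bresler, 2015). Data such as votes in an assembly are better described by many weak interactions. If each of $p$ variables interacts with every other with strength of order $1/p$, detecting a single interaction takes about $p^2$ samples. The groups that organize the interactions can be visible much earlier.

The Ising blockmodel makes this precise. An unknown labeling $z:[p]\to[K]$ defines blocks $G_a=z^{-1}(a)$ of sizes $p_a=\pi_ap$. Given a symmetric $K\times K$ matrix $B$ and a vector $h$, the spins $\sigma\in\{\pm1\}^p$ have law

$$
\mathbb P_z(\sigma)\propto\exp\Big(\frac1p\sum_{i<j}B_{z_iz_j}\sigma_i\sigma_j+\sum_ih_{z_i}\sigma_i\Big).\tag{1}
$$

We observe $n$ independent samples. *Exact recovery* means returning the partition $\{G_1,\dots,G_K\}$.

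Berthet, Rigollet and Srivastava (2019) introduced this problem for two equal blocks, with $h=0$, coupling $\beta>0$ within blocks and $\alpha<\beta$ across them. Off the critical line $\beta+|\alpha|=2$, they showed that the sample complexity has order $\log p$ if $\alpha\le0$ and $\beta-\alpha>2$, and order $p\log p$ otherwise. They asked for the exact constants, and for an extension to $K$ blocks with $K$ possibly growing.

Löwe and Schubert (2020) found the orders on the critical line. Knöpfel et al. (2020) proved fluctuation results for more blocks. Ballesteros et al. (2023) recover a fixed number of blocks by comparing pairwise correlations. Ye (2021) has sharp thresholds for a different model, in which the spins interact on a sparse random graph. For model (1), we know of no sharp constant in any phase, and no optimal order for general $K$, $B$ and $h$.

Two $K$-dimensional random vectors enter our answer.

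(i) The *block averages* are $m_a=p_a^{-1}\sum_{i\in G_a}\sigma_i$.

(ii) The *local fields* are $F_a=h_a+\sum_k\pi_kB_{ak}m_k$. Up to a self-interaction term, $F_a$ determines the conditional law of a spin in block $a$.

Let $\psi=\log\cosh$ and $d_t(x,y)=(1-t)\psi(x)+t\psi(y)-\psi((1-t)x+ty)$. Define

$$
\mathcal I_{ab}=\max_{0\le t\le1}\mathbb E\,d_t(F_a,F_b),\qquad \mathcal I=\min_{a\ne b}\mathcal I_{ab},\qquad n^*=\frac{\log p}{\mathcal I}.\tag{2}
$$

### 1.1 Our Contributions

In the stochastic blockmodel, sharp thresholds come from a rough clustering followed by one likelihood test per vertex (Abbe and Sandon, 2015; Abbe, Bandeira and Hall, 2016; Gao et al., 2017). We follow that outline, but two obstacles are specific to (1).

1. The spins are dependent. At high temperature their weak dependence carries the whole signal, so it cannot be treated as an error term.
2. The two-block analyses expand the measure around explicitly known ground states. For general $B$ these can be numerous and degenerate. The covariance matrix can have eigenvalues of order $p$ while two blocks differ only at order one.

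Our proofs of the threshold use no description of the ground states and no bound on the covariance spectrum.

**1. A sharp threshold in every phase.** For $K=p^{o(1)}$, recovery is possible with $(1+\varepsilon)n^*$ samples. With $(1-\varepsilon)n^*$ samples, every estimator fails with probability tending to one.

**2. An efficient estimator that adapts to the phase.** For $K=o(\log p)$, a polynomial-time algorithm attains the threshold. It needs only $K$ and an upper bound on the total interaction strength at a spin.

**3. Explicit constants.** We evaluate $n^*$ for fixed models with a regular ground state, and for two equal blocks at all $(\alpha,\beta)$ considered by Berthet et al.

Section 2 collects notation and basic facts. Section 3 defines the estimators and Section 4 states the results. The proofs are in the appendices.

## 2. Background

### 2.1 Notation

All parameters may depend on $p$, and "with high probability" means with probability tending to one as $p\to\infty$. The positive constants $c,C$ depend only on $\kappa$ and $L$ from Section 4.1, and may change between lines. We write $\omega=K\log p$ and $v_{ab}=\mathbb E(F_a-F_b)^2$.

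The data matrix $X$ has one row per sample. Its column for spin $i$ is $X_i$, the columns in a set $S$ form $X_S$, and $X_{-i}$ omits column $i$. For a function $f(\sigma)$, the bold symbol $\mathbf f$ is the vector of its values on the samples.

For affine $f$, we write $f^{-A}$ for its value with the spins in $A$ set to zero, and abbreviate to $f^{-i}$ and $f^{-ij}$. The average over $S\cap G_a$ is $m_a^S$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

### 2.2 Conditional Laws and Exchangeability

Given the other spins, $\sigma_i$ has law proportional to $\exp(\sigma_iF_{z_i}^{-i})$. Hence the residual $\xi_i=\sigma_i-\tanh F_{z_i}^{-i}$ is conditionally centered. Up to a constant, the conditional log-likelihood of $X_i$ under a field vector $\mathbf f$ is

$$
\ell_i(\mathbf f)=\langle X_i,\mathbf f\rangle-\sum_r\psi(f_r).
$$

For $i\in G_a$, put $T_{ib}=\ell_i(\mathbf F_b^{-i})-\ell_i(\mathbf F_a^{-i})$. Let $D_{ib}(t)$ be the sum of $d_t(F_a^{-i},F_b^{-i})$ over the samples. Direct calculation gives

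$$
\mathbb E[e^{tT_{ib}}\mid X_{-i}]=e^{-D_{ib}(t)}.\tag{3}
$$

Since $0<\psi''\le1$, for $i\in G_a$, any $b$ and any vector $\mathbf g$,

$$
|\ell_i(\mathbf F_b^{-i}+\mathbf g)-\ell_i(\mathbf F_b^{-i})|\le|\langle\boldsymbol\xi_i,\mathbf g\rangle|+\|\mathbf g\|\,\|\mathbf F_a^{-i}-\mathbf F_b^{-i}\|+\|\mathbf g\|^2.\tag{4}
$$

The law (1) is invariant under permutations within blocks. Thus, given the spins outside $S$ and the averages $m_a^S$, the spins in $S\cap G_a$ are uniformly arranged, independently over $a$. A sum of any $N$ spins in $S$ then has conditional variance at most $N$.

## 3. Estimation of the Partition

We spend $n_0=o(n)$ samples on a pilot labeling $\hat z$ and refine it with the rest. Call $\hat z$ *accurate* if, after a permutation of the labels, it errs on at most $p\omega^{-10}$ spins.

### 3.1 Refinement Through Local Fields

Let $\hat m_k$ be the average over the pilot block $\hat G_k$, and let $f_\theta=\theta_0+\sum_k\theta_k\hat m_k$. We estimate the fields by pseudo-likelihood (Besag, 1975).

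1. For each $a$, draw a uniformly random set $A_a\subset\hat G_a$ of size $\lceil\omega^3\rceil$.
2. Let $\hat\theta_a$ maximize the concave function $|A_a|^{-1}\sum_{j\in A_a}\ell_j(\mathbf f_\theta^{-A_a})$ over $\|\theta\|_1\le2L$, to additive accuracy $1/p$.
3. Give each spin $i$ a label $a$ that maximizes $\ell_i(\mathbf f_{\hat\theta_a}^{-i})$.

The sets $A_a$ are small enough to contain no pilot errors, with high probability. The regression absorbs the bias that pilot errors cause in $\hat m$.

### 3.2 A Spectral Pilot

Take $n_0=\lceil n\sqrt{K/\log p}\rceil$. For disjoint sets of spins $U,V$, let $P$ be the projection of $\mathbb R^{n_0}$ onto the span of $\mathbf 1$ and the columns of $X_U$. Let $\hat\Pi$ project onto the top $K$ left singular vectors of $PX_V$, or onto its column space if its rank is smaller. Embed each $i\notin U\cup V$ as $y_i=\hat\Pi X_i$.

1. Independently put each spin in $S_0$ with probability $(\log p)^2/p$, and otherwise in one of $S_1,\dots,S_4$ uniformly.
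2. Compute the embeddings for $(U,V)=(S_1,S_2)$ and for $(U,V)=(S_3,S_4)$.
3. Choose $K$ representatives from $S_0$ in the first embedding. Start anywhere, and repeatedly add the point farthest from those chosen.
4. Assign each spin to its nearest representative, in an embedding that includes that spin.

Separating $V$ from the embedded points follows McSherry (2001). The projection $P$ reduces the noise dimension to at most $p$, and Lemma 11 shows that it keeps the blocks apart. That lemma uses moments of distinct members of a block, which are free of the noise that biases second moments of block averages. Eisenach et al. (2020) use this device to estimate latent covariances of clustered Gaussian variables.

### 3.3 A Likelihood Pilot

For larger $K$, take $n_0=\lceil n\sqrt{\log\omega/\log p}\rceil$ and maximize the likelihood over all labelings with block sizes $p_1,\dots,p_K$. This pilot uses $B$, $h$ and the sizes, and takes exponential time.

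## 4. Main Theoretical Results

### 4.1 Assumptions

Fix constants $\kappa\in(0,1]$ and $L>0$.

**Assumption 1.** We have $2\le K=p^{o(1)}$ and $\kappa/K\le\pi_a\le1/(\kappa K)$ for all $a$.

**Assumption 2.** We have $|h_a|+\sum_k\pi_k|B_{ak}|\le L$ for all $a$. For $a\ne b$,

$$
\max\{|h_a-h_b|,\ \max_k|B_{ak}-B_{bk}|\}\ge1/\log p.
$$

Blocks with equal fields and equal rows of $B$ cannot be distinguished. Every other fixed model with positive proportions satisfies both assumptions for large $p$, whatever its temperature.

The assumptions give $|F_a|\le L$ and $|B_{ab}|\le CK$. Since $c\le\psi''\le1$ on $[-2L,2L]$,

$$
cv_{ab}\le\mathcal I_{ab}\le v_{ab}/8\le L^2/2.\tag{5}
$$

### 4.2 The Recovery Threshold

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1)$.*

*(a) Let $n\le(1-\varepsilon)n^*$, and let $z$ be uniform among labelings with the given sizes. Every estimator, even one that knows $B$, $h$ and the sizes, recovers the partition with probability tending to zero.*

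*(b) Let $n=\lceil(1+\varepsilon)n^*\rceil$. For every $z$, the likelihood pilot followed by the refinement recovers the partition with high probability.*

**Theorem 2.** *Suppose in addition that $K=o(\log p)$, and let $n\ge(1+\varepsilon)n^*$. For every $z$, the spectral pilot followed by the refinement recovers the partition with high probability. It uses only $X$, $K$ and $L$, and runs in time polynomial in $n$ and $p$.*

The expectation in (2) is outside the logarithm, unlike in the Chernoff information of the joint law of a spin and the fields. The reason is that all spins share the same realized fields. We do not know whether $n^*$ can be attained in polynomial time when $K$ has order $\log p$ or more.

### 4.3 Application to Explicit Phase Diagrams

Here $K,B,h,\pi$ are fixed. Put $\phi(x)=\int_0^x\operatorname{artanh}u\,du$ and

$$
\Psi(m)=\frac12\sum_{a,b}\pi_a\pi_bB_{ab}m_am_b+\sum_a\pi_a\big(h_am_a-\phi(m_a)\big).
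$$

**Corollary 3.** *Suppose $\Psi$ has a unique maximizer $m^*$ (up to sign if $h=0$), with nonsingular Hessian. Let $\Sigma=\operatorname{diag}(\pi_k(1-m_k^{*2}))$. If $m_a^*\ne m_b^*$, then*

$$
\mathcal I_{ab}\to\max_td_t(\operatorname{artanh}m_a^*,\operatorname{artanh}m_b^*).
$$

*If $m_a^*=m_b^*$, then*

$$
p\,\mathcal I_{ab}\to\frac{1-m_a^{*2}}8\,(e_a-e_b)^\top B(\Sigma^{-1}-B)^{-1}B(e_a-e_b).
$$

For two equal blocks with $h=0$, set $\lambda=(\beta-\alpha)/2$ and $\gamma=(\beta+|\alpha|)/2$. Let $\mu$ be the largest solution of $\mu=\tanh(\gamma\mu)$, and let $\chi=1-\mu^2$.

**Corollary 4.** *For $\beta>0$ and $\alpha<\beta$, the threshold is as follows, up to a factor $1+o(1)$.*

| Region | $n^*$ |
|---|---|
| $\alpha>0$, or $\alpha\le0$ and $\lambda<1$ | $\dfrac{2(1-\lambda\chi)}{\lambda^2\chi^2}\,p\log p$ |
| $\alpha<0$, $\lambda=1$ | $\dfrac{\Gamma(1/4)}{\Gamma(3/4)}\sqrt{p/3}\,\log p$ |
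| $\alpha=0$, $\lambda=1$ | $\dfrac{\Gamma(1/4)}{\Gamma(3/4)}\sqrt{2p/3}\,\log p$ |
| $\alpha<0$, $\lambda>1$ | $2\log p/\log(1/\chi)$ |
| $\alpha=0$, $\lambda>1$ | $4\log p/\log(1/\chi)$ |

*Let $\Delta$ and $\Omega$ be the values of $\mathbb E\sigma_i\sigma_j$, $i\neq j$, within and across blocks. Then*

$$
n^*\sim\frac{C^\star\log p}{(\beta-\alpha)(\Delta-\Omega)},
$$

*where $C^\star=8$ in the first three rows and $C^\star=8\mu\operatorname{artanh}(\mu)/\log(1/\chi)$ in the last two.*

The bounds of Berthet et al. are expressed through $\Delta-\Omega$ and point to a universal $C^\star$. Corollary 4 confirms this wherever $n^*\gg\log p$. In the remaining region $C^\star$ is not constant: it tends to $8$ as $\mu\to0$ and to $4$ as $\mu\to1$.

## Appendix A. Recovery Above the Threshold

Write $\Lambda=n\mathcal I$ and $\Lambda_0=n_0\mathcal I$. Lemma 9 below gives $n\le Cp\omega^2\Lambda$. Setting one spin to zero changes a field by at most $CK/p$. Therefore

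$$
\|\mathbf F_a^{-A}-\mathbf F_a\|^2\le p^{-1+o(1)}\Lambda\quad\text{whenever }|A|=p^{o(1)}.\tag{6}
$$

The same bound holds for $\mathbf f_\theta$ when the pilot is accurate and $\|\theta\|_1\le2L$.

### A.1 Main Proofs

We state one proposition for each procedure.

**Proposition 5.** *Given a fixed accurate pilot and $n$ samples with $\Lambda\ge(1+\varepsilon)\log p$, the refinement recovers the partition with high probability.*

**Proposition 6.** *If $K=o(\log p)$ and $\Lambda_0\ge\sqrt{K\log p}$, the spectral pilot is accurate with high probability.*

**Proposition 7.** *If $\Lambda_0/\log\omega\to\infty$ and $n_0\le p^2$, the likelihood pilot is accurate with high probability.*

#### Proof of Theorems 1(b) and 2

By (5), $n\to\infty$, so both pilots have $n_0=o(n)$. The spectral pilot has $\Lambda_0\ge\sqrt{K\log p}$. The likelihood pilot has $\Lambda_0\ge\sqrt{\log\omega\log p}$, and $n_0\le p^2$ by Lemma 9. Thus Proposition 6 or 7 applies. The other samples are independent of the pilot, and Proposition 5 applies to them with $\varepsilon/2$. ∎

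#### Proof of Proposition 5

Align the pilot's labels with $z$. The probability that some $A_a$ is not contained in $G_a$ is at most $CK^2\omega^{-7}\to0$. Fix sets with $A_a\subset G_a$.

*Step 1: approximation of the fields.* Let $Q_{kb}=|\hat G_k\cap G_b|/|\hat G_k|$. Exchangeability gives $\mathbb E[\hat m\mid m]=Qm$. The rows of $Q-I$ have $\ell_1$ norm $o(1)$, so those of $Q^{-1}$ have $\ell_1$ norm at most $2$. Let $g_k=\pi_kB_{ak}$ and $\theta^*=(h_a,g^\top Q^{-1})$. Then $\|\theta^*\|_1\le2L$ and

$$
f_{\theta^*}-F_a=g^\top Q^{-1}(\hat m-Qm).
$$

Given $m$, the spin sum over $\hat G_k$ has variance at most $|\hat G_k\triangle G_k|\le p\omega^{-10}$. Hence

$$
\mathbb E\|\mathbf f_{\theta^*}-\mathbf F_a\|^2\le CK^2\omega^{-10}n/p\le C\omega^{-6}\Lambda.\tag{7}
$$

*Step 2: estimation of the fields.* Write $A=A_a$, $\mathbf f^*=\mathbf f_{\theta^*}^{-A}$ and $\mathbf u=\mathbf f_{\hat\theta_a}^{-A}-\mathbf f^*$. Let $\bar X$ and $\bar{\boldsymbol\xi}$ be the averages of $X_j$ and $\boldsymbol\xi_j$ over $A$. Let $\Pi$ project onto $\{\mathbf f_\theta^{-A}:\theta\in\mathbb R^{K+1}\}$. Strong convexity of $\psi$ on $[-2L,2L]$ gives

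$$
c\|\mathbf u\|^2\le\|\Pi(\bar X-\tanh\mathbf f^*)\|\,\|\mathbf u\|+1/p.
$$

Moreover,

$$
\bar X-\tanh\mathbf f^*=\bar{\boldsymbol\xi}+\frac1{|A|}\sum_{j\in A}(\tanh\mathbf F_a^{-j}-\tanh\mathbf f^*).
$$

Given the columns outside $A$, the projection is fixed and $\bar{\boldsymbol\xi}$ has independent centered coordinates. Lemma 8 gives $\mathbb E\|\Pi\bar{\boldsymbol\xi}\|^2\le CK/|A|\le C\omega^{-2}$. The other term is controlled by (6) and (7). Thus $\mathbb E\|\mathbf f_{\hat\theta_a}-\mathbf F_a\|^2\le C\omega^{-2}\Lambda$. Summing over $a$, Markov's inequality and (6) give

$$
\zeta^2:=\max_{a,i}\|\mathbf f_{\hat\theta_a}^{-i}-\mathbf F_a^{-i}\|^2=o_P(\Lambda/K).\tag{8}
$$

*Step 3: the tests.* For $i\in G_a$ and $b\ne a$, let $t\in(0,1)$ attain $\mathcal I_{ab}$. By (3), Markov's inequality and a union bound, with probability at least $1-1/\log p$ all such pairs satisfy

$$
tT_{ib}\le\log(p\omega)-D_{ib}(t).
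$$

By Lemma 10, with high probability the right side is at most $-\varepsilon n\mathcal I_{ab}/3$ for all pairs. Hence so is $T_{ib}$.

Let $\Pi_i$ project onto the span of all $\mathbf f_\theta^{-i}$ and $\mathbf F_k^{-i}$. It depends only on $X_{-i}$ and has rank at most $2K+1$. By Lemma 13(b), with high probability

$$
\max_i\|\Pi_i\boldsymbol\xi_i\|^2\le C(K+\log p)\le CK\Lambda.
$$

By (4) and Lemma 10, substituting the estimated fields changes $T_{ib}$ by at most

$$
C\zeta\big(\sqrt{K\Lambda}+\sqrt{nv_{ab}}+\zeta\big).
$$

By (5) and (8), this is $o_P(n\mathcal I_{ab})$, uniformly in $i$ and $b$. So every spin strictly prefers its own label. ∎

#### Proof of Proposition 6

With high probability, $S_0$ meets every block, $|S_0|\le2\log^2p$, and $|S_t\cap G_a|\ge p_a/5$ for all $a$ and $t\ge1$. Fix such a split and one of the two embeddings. Let $\bar U=[p]\setminus U$ and $W=\bar U\setminus V$.

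*Step 1: the projected noise.* Let $R$ have columns $X_i-\mathbf m_{z_i}^{\bar U}$, for $i\in\bar U$. Condition on $X_U$ and the vectors $\mathbf m_a^{\bar U}$. Then $P$ is fixed and the rows $R_r$ are independent and centered.

Independent uniform permutations are negatively associated (Joag-Dev and Proschan, 1983). In particular, for nonnegative functions of distinct coordinates that are all increasing or all decreasing, the mean of the product is at most the product of the means. Split a vector $x$ into its positive and negative parts. Cauchy–Schwarz and Hoeffding's lemma then give $\mathbb Ee^{\langle x,R_r\rangle}\le e^{\|x\|^2}$.

It follows that $\mathbb Ee^{t\,u^\top Rx}\le e^{t^2}$ for unit vectors $u,x$. The range of $P$ has dimension at most $p$. A union bound over two $1/4$-nets gives $\|PR\|\le C\sqrt p$ with probability at least $1-e^{-p}$.

*Step 2: the centers.* Put $x_a=P\mathbf m_a^{\bar U}$. The matrix $PX_V-PR_V$ has columns $x_{z_i}$, so its rank is at most $K$. Hence $\|(I-\hat\Pi)PX_V\|\le\|PR\|$, and

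$$
\|(I-\hat\Pi)x_a\|\le\frac{2\|PR\|}{\sqrt{|V\cap G_a|}}\le C\sqrt K.
$$

Averaging columns of $PR$ over $W\cap G_a$ similarly gives $\|P\mathbf m_a^W-x_a\|\le C\sqrt K$. Since $\hat\Pi P=\hat\Pi$, the center $\bar y_a=\hat\Pi\mathbf m_a^W$ is within $C\sqrt K$ of $x_a$. We have $\Lambda_0/K\to\infty$. By Lemma 11, with high probability the centers are at mutual distance at least $5\varrho$, where $\varrho=c\sqrt{\Lambda_0}$.

*Step 3: the assignments.* Call $i\in W$ good if $\|y_i-\bar y_{z_i}\|\le\varrho$. Given $X_U$, $X_V$ and the vectors $\mathbf m_a^W$, the projection $\hat\Pi$ is fixed and $X_i-\mathbf m_{z_i}^W$ has independent centered coordinates. By Lemma 13(b), $i$ fails to be good with probability at most $e^{-c\Lambda_0}\le e^{-c\sqrt{\log p}}$.

Here $\omega\le\log^2p$. So with high probability, in both embeddings, all of $S_0$ is good and at most $p\omega^{-10}/2$ spins are not. Good points in one block are within $2\varrho$, and good points in different blocks are at least $3\varrho$ apart. The algorithm therefore chooses one representative per block and assigns every good point correctly. ∎

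#### Proof of Proposition 7

Let $q=1/(2+2e^{2L})$. Let $\mathcal E$ be the event that

- $\|\mathbf F_a-\mathbf F_b\|^2\ge4\Lambda_0$ for all $a\ne b$, and
- in every sample, each block $G_a$ has at least $qp_a$ spins of each sign.

This event depends only on the block averages. The first condition holds with high probability by (5) and Lemma 13(a). The second does too, since each spin takes either value with conditional probability at least $2q$.

Fix a competitor $z'$ at Hamming distance $d\ge p\omega^{-10}$ from $z$, minimized over label permutations. There are at most $K!\binom pdK^d\le e^{Cd\log\omega}$ such competitors. It therefore suffices to prove

$$
\mathbb P_z\big(\mathbb P_{z'}(X)\ge\mathbb P_z(X),\ \mathcal E\big)\le2e^{-cd\Lambda_0}.\tag{9}
$$

*Step 1: wrongly joined pairs.* Take a maximal family of disjoint pairs $(i_s,j_s)$, $s\le N$, whose members have the same $z'$-label and different $z$-labels. After their removal, each block of $z'$ lies inside a block of $z$. At most $2NK/(\kappa p)$ blocks of $z$ have been emptied. Match each surviving block of $z$ to one nonempty block of $z'$ inside it. The unmatched blocks of $z'$ contain at most $2N/\kappa^2$ spins. Hence $d\le2N+2N/\kappa^2$.

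Retain each pair independently with probability $q/4$. Chernoff's bound shows that some subfamily has at least $cd$ pairs and uses at most $qp_a/2$ spins of each $G_a$. Fix this subfamily, and let $N$ now be its size.

*Step 2: discordant pairs.* Put

$$
f_s=F_{z_{i_s}}^{-i_sj_s}-F_{z_{j_s}}^{-i_sj_s},\qquad Y(\sigma)=\sum_sf_s^2\,\mathbb 1\{\sigma_{i_s}\ne\sigma_{j_s}\}.
$$

Condition on block averages in $\mathcal E$, and reveal the pairs one at a time in each sample. Each pair is discordant with conditional probability at least $q/2$. The weights $(F_{z_{i_s}}-F_{z_{j_s}})^2$ are fixed, are at most $4L^2$, and sum to at least $4N\Lambda_0$ over pairs and samples. By Chernoff's bound, their sum over discordant pairs is at least $qN\Lambda_0$, except with probability $e^{-cN\Lambda_0}$.

Each $f_s^2$ is at least half the corresponding weight, minus $CK^2/p^2$. Also $n_0K^2/p^2=o(\Lambda_0)$. Outside the exceptional event, the samples therefore satisfy $\sum_rY(\sigma^{(r)})\ge cN\Lambda_0$.

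*Step 3: change of measure.* Divide $\{\pm1\}^p$ into orbits $O$ under swaps within the pairs. An orbit is parametrized by the signs $\tau_s=\sigma_{i_s}$ of its discordant pairs. On it, $\mathbb P_{z'}$ is uniform. Under $\mathbb P_z$, the signs follow an Ising model as in Lemma 12, with local fields $f_s$. That lemma and Hölder's inequality give

$$
\sum_\sigma\mathbb P_z(\sigma)^t\,\mathbb P_{z'}(\sigma)^{1-t}e^{c_1Y(\sigma)}\le\sum_O\mathbb P_z(O)^t\,\mathbb P_{z'}(O)^{1-t}\le1.
$$

This bound multiplies over samples. If $\mathbb P_{z'}(X)\ge\mathbb P_z(X)$, then $\mathbb P_z(X)\le\mathbb P_z(X)^t\mathbb P_{z'}(X)^{1-t}$. So the probability that this happens while $\sum_rY(\sigma^{(r)})\ge x$ is at most $e^{-c_1x}$. With Step 2, this proves (9). ∎

### A.2 Key Lemmas

The first lemma is a version of the residual bound of Chatterjee (2007).

**Lemma 8.** *If $u$ is supported on $A$, then $\mathbb E[(\sum_ju_j\xi_j)^2\mid\sigma_{-A}]\le(1+L)\|u\|^2$.*

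*Proof.* For distinct $i,j\in A$, the residual $\xi_j$ is within $|B_{z_iz_j}|/p$ of $\sigma_j-\tanh F_{z_j}^{-ij}$, which does not involve $\sigma_i$. Given the other spins, $\xi_i$ is centered with variance at most one. Hence $|\mathbb E[\xi_i\xi_j\mid\sigma_{-A}]|\le|B_{z_iz_j}|/p$. The conditional covariance matrix has absolute row sums at most $1+L$. ∎

**Lemma 9.** *Let $\delta_{ab}^2=\sum_k\pi_k(B_{ak}-B_{bk})^2$. Then $v_{ab}\ge c\delta_{ab}^2/p$ and $\mathcal I\ge c/(p\omega^2)$.*

*Proof.* Take $u_j=B_{az_j}-B_{bz_j}$, so that $\|u\|^2=p\delta_{ab}^2$. Conditional centering gives

$$
\mathbb E\Big[(F_a-F_b)\sum_ju_j\xi_j\Big]=\frac1p\sum_ju_j^2\,\mathbb E\xi_j^2\ge c\delta_{ab}^2.
$$

Cauchy–Schwarz and Lemma 8 prove the first claim. If $\max_k|B_{ak}-B_{bk}|\ge1/(2\log p)$, then $\delta_{ab}^2\ge c/\omega^2$. Otherwise Assumption 2 gives $|F_a-F_b|\ge1/(2\log p)$ for every $\sigma$. In both cases (5) proves the second claim. ∎

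**Lemma 10.** *Suppose $\Lambda/\log p$ is bounded away from zero. Uniformly over $a\ne b$, $i\in G_a$ and $t\in[0,1]$,*

$$
\|\mathbf F_a^{-i}-\mathbf F_b^{-i}\|^2=(1+o_P(1))nv_{ab},\qquad D_{ib}(t)=n\,\mathbb Ed_t(F_a,F_b)+o_P(nv_{ab}).
$$

*Proof.* The variables $(F_a-F_b)^2$ and $d_t(F_a,F_b)$ are bounded and have second moments at most $Cv_{ab}$. Since $\log K=o(\Lambda)$, Lemma 13(a) and a union bound prove both claims for the full fields, on any fixed finite grid of $t$. The bound $|\partial_td_t(x,y)|\le(x-y)^2$ extends them to all $t$. The derivatives of $d_t$ in $x$ and $y$ are at most $|x-y|$ in absolute value. So (6) and Cauchy–Schwarz show that removing spin $i$ changes both sums by $o_P(nv_{ab})$. ∎

**Lemma 11.** *Let $U$ be a fixed set with $p_k/5\le|U\cap G_k|<p_k$ for all $k$, and let $P$ be as in Section 3.2. With probability at least $1-4K^2e^{-c\Lambda_0}$, all $a\ne b$ satisfy*

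$$
\|P(\mathbf m_a^{\bar U}-\mathbf m_b^{\bar U})\|^2\ge c\Lambda_0.
$$

*Proof.* Choose $i\in\bar U\cap G_a$ and $j\in\bar U\cap G_b$. Put $f=F_a^{-ij}-F_b^{-ij}$ and

$$
w=h_a-h_b+\sum_k\frac{|G_k\setminus\{i,j\}|}p\,(B_{ak}-B_{bk})\,m_k^U.
$$

Then $|w|\le2L$ and $\mathbf w$ lies in the range of $P$.

Both $f$ and $\mathbb E[w\mid m]$ are within $2\max_k|B_{ak}-B_{bk}|/p$ of $F_a-F_b$. The square of this bound is at most $CK\delta_{ab}^2/p^2=o(v_{ab})$. Also $\operatorname{Var}(w\mid m)\le5\delta_{ab}^2/p$. By Lemma 9, $\mathbb Ef^2\ge v_{ab}/2$ and $\mathbb Ew^2\le Cv_{ab}$.

The moment $\mathbb E[\sigma_l(\sigma_i-\sigma_j)]$ is the same for all $l\in G_k\setminus\{i,j\}$. Since $U$ and $\bar U$ are disjoint, exchangeability gives the exact identity

$$
\mathbb E[w(m_a^{\bar U}-m_b^{\bar U})]=\mathbb E[w(\sigma_i-\sigma_j)]=\mathbb E[f(\sigma_i-\sigma_j)].
$$

Given the spins other than $i,j$, the event $\sigma_i\ne\sigma_j$ has probability at least $c$. On that event $\sigma_i$ has law proportional to $e^{\sigma_if}$. The last expectation is therefore at least $c\,\mathbb E[f\tanh f]\ge cv_{ab}$.

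By Lemma 13(a), except with probability $4e^{-cn_0v_{ab}}$,

$$
\langle\mathbf w,\mathbf m_a^{\bar U}-\mathbf m_b^{\bar U}\rangle\ge cn_0v_{ab},\qquad\|\mathbf w\|^2\le Cn_0v_{ab}.
$$

The projection onto $\mathbf w$ alone thus has squared length at least $cn_0v_{ab}$. Take a union bound over pairs. ∎

**Lemma 12.** *Let $\tau$ be a vector of independent uniform signs, and let $H=g^\top\tau+\tau^\top J\tau/2$. Suppose $J$ is symmetric with zero diagonal and $|g_s|+\sum_{s'}|J_{ss'}|\le2L$ for all $s$. There are $t\in(0,1)$ and $c_1>0$, depending only on $L$, such that*

$$
\mathbb E\Big[\Big(\frac{e^H}{\mathbb Ee^H}\Big)^te^{c_1\|g+J\tau\|^2}\Big]\le1.
$$

*Proof.* Let $M=\|g\|^2+\|J\|_F^2$, and note that $\|J\|\le2L$. For a set $S$ and $s\notin S$, put $y_s=g_s+\sum_{s'\in S}J_{ss'}\tau_{s'}$. Averaging over a uniformly random $S$ shows that some $S$ has $\mathbb E\|y\|^2\ge M/4$.

Consider the law under which $\tau_S$ is uniform and the other signs are conditionally independent with means $\eta y_s$. Under it, $H$ has mean at least $(\eta-L\eta^2)\mathbb E\|y\|^2$. Its relative entropy to the uniform law is at most $\eta^2\mathbb E\|y\|^2$. For small $\eta$, the Gibbs variational principle gives $\log\mathbb Ee^H\ge cM$.

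For small $t$ and $c_1$, Hoeffding's lemma, Lemma 13(c) and Cauchy–Schwarz give

$$
\log\mathbb Ee^{2tH}\le Ct^2M,\qquad\log\mathbb Ee^{2c_1\|g+J\tau\|^2}\le Cc_1M.
$$

The expectation in the lemma is therefore at most $\exp\{(-ct+Ct^2+Cc_1)M\}$. Choose $t$ small, and then $c_1$. ∎

## Appendix B. Failure Below the Threshold

#### Proof of Theorem 1(a)

Since samples can be ignored, take $n=\lfloor(1-\varepsilon)n^*\rfloor$. Then $\Lambda=(1-\varepsilon+o(1))\log p$ and $n\le p^{1+o(1)}$. Fix $z$ and a pair $a,b$ attaining $\mathcal I$.

Write $T_i=T_{ib}$ for $i\in G_a$ and $T_j=T_{ja}$ for $j\in G_b$. Let $T_i^{-l}$ be $T_i$ computed with spin $l$ also removed from the fields. Swapping the labels of $i\in G_a$ and $j\in G_b$ preserves the normalizing constant and their mutual coupling. The log-likelihood changes by exactly

$$
\langle X_i-X_j,\mathbf F_b^{-ij}-\mathbf F_a^{-ij}\rangle=T_i^{-j}+T_j^{-i}.\tag{10}
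$$

We show that some swap makes this large.

*Step 1: stability.* Let $\mathcal S$ be the event that $|T_i-T_i^{-l}|\le1$ for all $i\in G_a\cup G_b$ and $l\ne i$. Removing $l$ shifts a field vector by a multiple $\mathbf g$ of $X_l$, with $\|\mathbf g\|\le CK\sqrt n/p\le p^{-1/3}$. Lemma 13(b), applied given $X_{-i}$, shows that all these shifts satisfy $|\langle\boldsymbol\xi_i,\mathbf g\rangle|\le Cp^{-1/3}\sqrt{\log p}$, except with probability $p^{-3}$.

The quantity $\|\mathbf F_a-\mathbf F_b\|^2$ is a sum of independent bounded nonnegative terms with total mean $O(\log p)$. It exceeds $\sqrt p$ with probability at most $e^{-c\sqrt p}$. Now (4) gives $\mathbb P(\mathcal S^c)\le p^{-2}$.

*Step 2: one spin.* For $i\in G_a$, let $\mathcal E_i$ be the event

$$
\max_tD_{ib}(t)\le(1-\varepsilon/2)\log p,\qquad\tfrac12nv_{ab}\le\|\mathbf F_a^{-i}-\mathbf F_b^{-i}\|^2\le2nv_{ab}.
$$

It depends only on $X_{-i}$. By Lemma 10, $\mathcal E=\bigcap_{i\in G_a}\mathcal E_i$ holds with high probability.

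Condition on $X_{-i}$ in $\mathcal E_i$. By (3), $\varphi=-D_{ib}$ is the log moment generating function of $T_i$. It vanishes at $0$ and $1$, and $\varphi''\asymp\log p$ on $[0,1]$. Thus $\varphi'(0)<0$ and $\varphi'(1)=\int_0^1t\varphi''(t)\,dt\asymp\log p$.

Put $x=\sqrt{\log p}$ and $y^2=\max_{[0,1]}\varphi''$. For large $p$, some $t\in[0,1]$ has $\varphi'(t)=x+2y$. Under the law tilted by $e^{tT_i}$, Chebyshev's inequality puts $T_i$ in $[x,x+4y]$ with probability at least $3/4$. Undoing the tilt gives, on $\mathcal E_i$,

$$
\mathbb P(T_i\ge x\mid X_{-i})\ge\tfrac34e^{\varphi(t)-x-4y}\ge p^{-1+\varepsilon/4}.\tag{11}
$$

*Step 3: some spin.* Define

$$
\mathcal N_i=\{T_l^{-i}<x-1\text{ for all }l\in G_a\setminus\{i\}\},\qquad\mathcal N=\Big\{\max_{l\in G_a}T_l<x-2\Big\}.
$$

The event $\mathcal N_i$ depends only on $X_{-i}$ and contains $\mathcal N\cap\mathcal S$. On $\mathcal S$, at most one of the events $\mathcal N_i\cap\{T_i\ge x\}$ occurs. With (11), this gives

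$$
1+p\,\mathbb P(\mathcal S^c)\ge\sum_{i\in G_a}\mathbb P(\mathcal N_i,\ T_i\ge x)\ge p_a\,p^{-1+\varepsilon/4}\,\mathbb P(\mathcal N\cap\mathcal S\cap\mathcal E).
$$

Since $p_a=p^{1-o(1)}$, we get $\mathbb P(\mathcal N)\to0$. The same argument applies to $G_b$, because $\mathcal I_{ba}=\mathcal I_{ab}$. By (10), with high probability some swap raises the log-likelihood by at least $2x-6$.

*Step 4: arbitrary estimators.* Reveal one uniformly random member of each block, with its label. A correct partition then determines $z$. Given the revealed labels, the prior is uniform on the consistent labelings. Let $\nu$ be the posterior.

With high probability the swap from Step 3 avoids the revealed spins, and then $\nu(z)\le e^{6-2x}$. Any estimator thus succeeds with probability at most

$$
\mathbb E\max_{z'}\nu(z')\le\Big(\mathbb E\sum_{z'}\nu(z')^2\Big)^{1/2}=(\mathbb E\nu(z))^{1/2}\to0.\qquad∎
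$$

## Appendix C. Evaluation of the Threshold

We use Laplace's method, as for the Curie–Weiss model (Ellis and Newman, 1978). By Stirling's formula, the mass of a lattice point $m$ is proportional to

$$
(1+o(1))\prod_a(1-m_a^2)^{-1/2}\,e^{p\Psi(m)},
$$

uniformly on compact subsets of $(-1,1)^K$. On the whole cube, it is within a polynomial factor of $e^{p\Psi(m)}$, with the same normalization. The maximizers of $\Psi$ are interior, and the mass outside any neighborhood of them is exponentially small.

Each limit below follows by rescaling near a maximizer and passing from Riemann sums to integrals. Moments converge as well, because $\max\Psi-\Psi$ is locally at least a constant times its stated leading terms.

#### Proof of Corollary 3

In the coordinates $M_a=\pi_am_a$, the Hessian of $-\Psi$ at $m^*$ is $\Sigma^{-1}-B$. So near $m^*$, the vector $\sqrt p(M-M^*)$ converges to $N(0,(\Sigma^{-1}-B)^{-1})$. Stationarity gives $F_a=\operatorname{artanh}m_a^*$ at $m^*$. Also $d_t(-x,-y)=d_t(x,y)$, so the sign of the maximizer is irrelevant. This proves the first claim.

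If $m_a^*=m_b^*$, then $F_a-F_b=(e_a-e_b)^\top B(M-M^*)$. As $m\to m^*$, uniformly in $t$,

$$
d_t(F_a,F_b)=\tfrac12t(1-t)\big(1-m_a^{*2}+o(1)\big)(F_a-F_b)^2.
$$

Take expectations and maximize over $t$. ∎

#### Proof of Corollary 4

Put $x=(m_1+m_2)/2$, $y=(m_1-m_2)/2$ and $\Phi(u)=\phi(u)-\gamma u^2/2$. Then $F_1-F_2=2\lambda y$, and

$$
-\Psi=\frac{\Phi(m_1)+\Phi(m_2)}2+\frac{|\alpha|}2\begin{cases}y^2,&\alpha\ge0,\\x^2,&\alpha<0.\end{cases}
$$

The minimizers of $\Phi$ are $\pm\mu$. If $\gamma\ne1$, then $\Phi''(\mu)=1/\chi-\gamma>0$. If $\gamma=1$, the first fraction has leading term $(x^4+6x^2y^2+y^4)/12$.

By symmetry and concavity in $t$, the maximum in (2) is at $t=1/2$. In the first three rows, $y$ vanishes at every maximizer, so $\mathcal I\sim\lambda^2\chi\,\mathbb Ey^2/2$.

- In the first row, $\sqrt p\,y$ converges to $N(0,(1/\chi-\lambda)^{-1})$. This includes $\gamma=1$ with $\alpha>0$. There $x$ has order $p^{-1/4}$, the term $px^2y^2$ vanishes, and $\alpha=1-\lambda$. Hence $\mathbb Ey^2\sim\chi/(p(1-\lambda\chi))$.
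- In the second row, $p^{1/4}y$ converges to a variable $Z$ with density proportional to $e^{-u^4/12}$. It has $\mathbb EZ^2=\sqrt{12}\,\Gamma(3/4)/\Gamma(1/4)$.
- In the third row, the variables $(p/2)^{1/4}m_a$ converge to independent copies of $Z$. Hence $\mathbb Ey^2\sim\mathbb EZ^2/\sqrt{2p}$.
- In the fourth row, the maximizers are $\pm(\mu,-\mu)$. Hence $\mathcal I\to\psi(\operatorname{artanh}\mu)=\frac12\log(1/\chi)$ and $\mathbb Ey^2\to\mu^2$.
- In the fifth row, the four maximizers $(\pm\mu,\pm\mu)$ have equal mass, so both limits are halved.

This gives the table. Expanding the squares of the block averages gives

$$
\Delta-\Omega=2\,\mathbb Ey^2-2(1-\Delta)/p,
$$

and $\Delta\to\mu^2$. Substitution gives $C^\star$, using $\lambda\mu=\operatorname{artanh}\mu$ in the last two rows. ∎

## Appendix D. Basic Tail Bounds

**Lemma 13.**

*(a) Let $Y_1,\dots,Y_n$ be i.i.d. with $|Y_r|\le C$ and $\mathbb EY_r^2\le Cv$. For $0<\eta\le1$,*

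$$
\mathbb P\Big(\Big|\sum_rY_r-n\,\mathbb EY_1\Big|>\eta nv\Big)\le2e^{-c\eta^2nv}.
$$

*(b) Let $\xi$ have independent centered coordinates, each in an interval of length $2$. For a fixed projection $\Pi$ of rank $k$ and $x\ge0$, we have $\mathbb P(\|\Pi\xi\|^2>16(k+x))\le e^{-x}$.*

*(c) For independent uniform signs $\tau$ and symmetric $A$ with $\|A\|\le c$, we have $\log\mathbb Ee^{\tau^\top A\tau}\le\operatorname{tr}A+C\|A\|_F^2$.*

Part (a) is Bernstein's inequality. Part (b) is Hoeffding's inequality on a $1/2$-net of size at most $5^k$. Part (c) is the exponential-moment form of the Hanson–Wright inequality (Rudelson and Vershynin, 2013).
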